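# On the Number of Generalized Linear Summands of Quadratic Fractional Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many quasilinear functions are needed to add up, exactly or in the limit, to the ratio of a quadratic function and a nonconstant affine one. The domain is any bounded open convex set on whose closure the denominator is positive. Let $m$ be the larger of the two inertia indices of the quadratic form along the level hyperplanes of the denominator. If $m=0$, two pseudolinear summands suffice. If $m\ge1$, the ratio is not a finite sum of quasilinear functions, even discontinuous ones. It is nevertheless a uniform limit of sums of $m+2$ analytic pseudolinear functions, and it is not a uniform limit of sums of $m+1$ quasilinear ones. The result for $m\ge 1$ extends to a larger class, which includes noninteger powers of the denominator. Quadratic polynomials are shown to obey a different count.

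**AMS Subject Classifications:** 90C32, 90C26, 26B25, 41A30

**Key words:** Generalized linearity, Fractional programming, Inertia, Border rank

## 1. Introduction

The objective of a quadratic fractional program is a function
$$f(x)=\frac{\frac12x^TQx+q^Tx+q_0}{b^Tx+b_0},\qquad x\in X=\{x\in\mathbb R^n: b^Tx+b_0>0\},\tag{1}$$
where $n\ge2$, $Q$ is symmetric and $b\neq0$. Such a program is easiest when $f$ is generalized linear. A function on an open convex set is called *quasilinear* when it is quasiconvex and quasiconcave, and *pseudolinear* when it is differentiable, pseudoconvex and pseudoconcave. Pseudolinear functions are quasilinear, and both kinds take their extreme values over a polytope at vertices. General characterizations can be found in [11, 15].

Cambini and Carosi [4] proved that, for $Q\ne0$, the two properties are equivalent for $f$ on $X$. They hold exactly when $f$ is affine or
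$$f(x)=\alpha b^Tx+\beta+\frac{\alpha\gamma}{b^Tx+b_0},\qquad \alpha\ne0,\ \gamma<0.$$
This study was continued in [16]. It is also shown in [4] that adding a linear function may create or destroy pseudolinearity. Thus some functions (1) are sums of two pseudolinear functions without being pseudolinear, and one may ask how many summands are needed in general.

For a function $F$ on a nonempty bounded open convex set $A$, we define:

- the *length* $r(F,A)$, the least $k\ge1$ such that $F$ is a sum of $k$ quasilinear functions on $A$;
- the *border length* $\underline r(F,A)$, the least $k\ge1$ such that $F$ is a uniform limit on $A$ of sums of $k$ quasilinear functions.

The value is $\infty$ when no such $k$ exists. The summands need not be continuous.

Let $\nu_+$ and $\nu_-$ denote the numbers of positive and negative eigenvalues, let $Q_b$ be the restriction of the form $Q$ to $b^\perp$, and put
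$$m=\max\{\nu_+(Q_b),\nu_-(Q_b)\}.\tag{2}$$
Suppose that $\overline A\subset X$. We prove that $r(f,A)=\underline r(f,A)\le2$ when $m=0$, whereas
$$r(f,A)=\infty\quad\text{and}\quad\underline r(f,A)=m+2\qquad\text{when } m\ge1.$$

The closest earlier work on exact sums is the converse of Abel's theorem [9, 10, 18]; see also [14]. In its rational form, due to Henkin and Passare [10], it says roughly that if finitely many holomorphic functions with flat level sets have a rational sum, then their level hyperplanes form an algebraic family. Kisunko [12] announced versions for smooth real data. From that literature we borrow the use of moments of the slopes, of the transport equations linking them, and of their Hankel determinants. Those theorems concern exact identities among smooth functions. Here the summands may be discontinuous, and in the limit they may diverge while their level hyperplanes merge.

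Border length is modelled on the border rank of tensors [2], for which diverging summands are a familiar phenomenon [17]. It is classical that a real quadratic form is a sum of $\max\{\nu_+,\nu_-\}$ products of two linear forms and of no fewer, and limits do not lower that count (see for example [1]). We use this decomposition in the upper bounds.

Section 2 collects the tools and Section 3 proves the main result. Section 4 deals with other denominators, and Section 5 with the consequences for optimization problems.

## 2. Preliminary results

In this section $A\subseteq\mathbb R^n$ is open and convex. A function is quasilinear on $A$ exactly when it is monotone on every segment of $A$. Hence quasilinearity is preserved by scalar multiples, affine substitutions and pointwise limits, and a quasilinear function is bounded on every polytope contained in $A$.

Let $g$ be quasilinear on $A$. The sets $\{g\le c\}$ and $\{g>c\}$ are convex. If both are nonempty, they are separated by a hyperplane $H_c$, which we call a *cut* of $g$. Within $A$ we have $g\le c$ on one open side of $H_c$ and $g>c$ on the other.

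Two hyperplanes *cross* if they are distinct and have a common point in $A$. In that case $A$ meets all four open regions that they determine. It follows that a cut of $g$ crosses neither another cut of $g$ nor a hyperplane on which $g$ is constant.

**LEMMA 1.** *Let $g$ be quasilinear on $A$, and let $x_0\in A$ lie on no cut $H_c$ with $c$ rational. Then $g$ is constant on $H\cap A$ for some hyperplane $H$ through $x_0$.*

*Proof.* No ray from $x_0$ meets both of the convex sets $\{g<g(x_0)\}$ and $\{g>g(x_0)\}$. Separating the cones that they generate at $x_0$, we obtain a hyperplane $H$ through $x_0$ with $g\le g(x_0)$ on one open side and $g\ge g(x_0)$ on the other. (If one of the two sets is empty, separate the other from $x_0$. If both are empty, any $H$ will do.)

Suppose that $g(x_1)\ne g(x_0)$ for some $x_1\in H\cap A$, and take a rational $c$ strictly between these values. The cut $H_c$ meets the segment $[x_0,x_1]$ and misses $x_0$, so it crosses $H$. If $c>g(x_0)$, some point of $A$ then satisfies $c<g\le g(x_0)$. If $c<g(x_0)$, some point satisfies $g(x_0)\le g\le c$. Both are impossible. □

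The next two lemmas concern the plane, with coordinates $(z,y)$. The $y$-axis is called vertical, and slope means $dy/dz$. Derivatives are taken in the sense of distributions.

**LEMMA 2.** *Let $D$ be an open disc with centre $P$ and let $0<\beta\le\pi/2$. There are a constant $C$ and an open square $R$, centred at $P$, with sides parallel to the axes and closure in $D$, with the following property.*

*Let $g$ be quasilinear on $D$ and constant on a diameter $L$ that makes an angle at least $\beta$ with the vertical. Then $\partial_yg$ is a signed measure on $R$ of total variation at most $C\sup_R|g|$. Moreover, there is a $C$-Lipschitz function $s:R\to[-C,C]$ such that $s(P)$ is the slope of $L$ and*
$$s\,\partial_yg=-\partial_zg,\qquad \partial_z(s^j\partial_yg)+\partial_y(s^{j+1}\partial_yg)=0\quad(j\ge0).\tag{3}$$

*Proof.* We may assume that $D$ has radius 1. Take $R$ within distance $\frac12\sin(\beta/2)$ of $P$, and let $\mathcal L$ consist of the line of $L$ and the cuts of $g$ that meet $R$.

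Let two lines of $\mathcal L$ pass through $P',P''\in R$ and form an angle $\omega\in(0,\pi/2]$. They meet outside $D$, hence at distance at least $1/2$ from $P'$. Therefore
$$\sin\omega\le2|P'-P''|.$$
Comparison with $L$ shows that every line of $\mathcal L$ makes an angle at least $\beta/2$ with the vertical. The slopes of the two lines thus differ by at most $2|P'-P''|/\sin^2(\beta/2)$. So the slope is a bounded Lipschitz function on the part of $R$ covered by $\mathcal L$. Let $s$ be an extension to $R$ with the same Lipschitz constant [13].

Put $M=\sup_R|g|$ and let $\chi_c$ be the indicator of $\{g>c\}$. Then
$$g=-M+\int_{-M}^M\chi_c\,dc\quad\text{on } R.$$
Up to a null set, $\chi_c$ is either constant on $R$ or the indicator of a half-plane bounded by a line of $\mathcal L$, of slope $s_c$ say. In the second case $\partial_y\chi_c$ is a measure carried by that line, its total variation is at most the side of $R$, and $\partial_z\chi_c=-s_c\partial_y\chi_c$. Since $s=s_c$ on the line, every $\chi_c$ satisfies (3). Integration in $c$ completes the proof. □

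Let $F$ be defined near a point $P$ of the plane. A *$k$-term approximation of $F$ at $P$, with directions $e_1,\dots,e_k\neq 0$*, consists of quasilinear functions $g_1^N,\dots,g_k^N$ ($N=1,2,\dots$) on a fixed open convex neighbourhood of $P$ such that:

- $F^N=g_1^N+\dots+g_k^N$ tends uniformly to $F$;
- $g_i^N$ is constant on the line through $P$ with some direction $e_i^N$, and $e_i^N\to e_i$.

The approximation is *bounded* if the $g_i^N$ are uniformly bounded. These notions do not depend on the affine coordinates.

A polynomial $\sum_a p_a\lambda^a$ *annihilates* a sequence $(w_j)$ if $\sum_ap_aw_{j+a}=0$ for all $j$. The next lemma attaches to $F$ a sequence of this kind. For two summands it requires no bound on their size.

**LEMMA 3.** *Let $F$ be a $C^\infty$ function with a $k$-term approximation at $P$, none of whose directions is vertical. Suppose that (a) $k=2$, or (b) the approximation is bounded. Then there are a vertical open segment $\{z_1\}\times I$ and continuous functions $u_0,u_1,\dots$ on $I$ such that*
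$$u_0=\partial_yF(z_1,\cdot),\qquad u_j^{(j-1)}=(-\partial_z)^jF(z_1,\cdot)\quad(j\ge1),\tag{4}$$
*and, for each $y\in I$, the sequence $(u_j(y))$ is annihilated by a polynomial of degree at most $k$ that is not divisible by $\lambda^3$.*

*In case (a) the segment can be taken through $P$, and the polynomial is $(\lambda-s_1)(\lambda-s_2)$, where $s_i$ is continuous and $s_i(P)$ is the slope of $e_i$.*

*Proof.* For large $N$, Lemma 2 applies to all the $g_i^N$ with the same $R$ and $C$. Along a subsequence, the resulting functions $s_i^N$ tend uniformly to Lipschitz functions $s_i$. By (3), the measures
$$u_j^N=\sum_{i=1}^k(s_i^N)^j\,\partial_yg_i^N$$
satisfy $u_0^N=\partial_yF^N$, $u_1^N=-\partial_zF^N$ and $\partial_zu_j^N+\partial_yu_{j+1}^N=0$. If they converge to distributions $u_j$, then
$$u_0=\partial_yF,\qquad u_1=-\partial_zF,\qquad \partial_zu_j+\partial_yu_{j+1}=0,\tag{5}$$
and by induction $\partial_y^{j-1}u_j=(-\partial_z)^jF$ for $j\geq1$. If the $u_j$ are also continuous, (4) follows on every vertical segment of $R$. We prove convergence, continuity and annihilation in each case.

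(a) Let $\alpha_j^N\lambda+\beta_j^N$ be the remainder of $\lambda^j$ modulo $(\lambda-s_1^N)(\lambda-s_2^N)$. Then
$$u_j^N=\beta_j^N\,\partial_yF^N-\alpha_j^N\,\partial_zF^N.$$
For fixed $j$, the coefficients are fixed polynomials in $s_1^N,s_2^N$. They therefore have bounded Lipschitz constants, and they converge uniformly to the corresponding coefficients $\alpha_j,\beta_j$ for $s_1,s_2$. For a test function $\phi$, integration by parts (justified by mollifying $\phi\beta_j^N$) gives
$$\int\phi\,\beta_j^N\,\partial_y(F^N-F)=-\int(F^N-F)\,\partial_y(\phi\beta_j^N)\longrightarrow0.$$
The other term is treated in the same way. Hence $u_j^N$ tends to the continuous function $u_j=\beta_j\partial_yF-\alpha_j\partial_zF$. The polynomial $(\lambda-s_1)(\lambda-s_2)$ annihilates $(\alpha_j)$ and $(\beta_j)$, and so it annihilates $(u_j)$.

(b) The measures $\partial_yg_i^N$ have bounded total variation. Along a subsequence they converge weakly to measures $\mu_i$, and $u_j^N$ tends to the measure $u_j=\sum_is_i^j\mu_i$.

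For $j\ge1$ the distribution $\partial_y^{j-1}u_j$ is smooth. So $u_j$ is a smooth function plus a polynomial in $y$ whose coefficients are distributions in $z$. For a test function $\psi(y)$ and every $l\ge0$, (5) gives
$$\partial_z^l\int u_j\psi\,dy=\int u_{j+l}\,\psi^{(l)}\,dy,$$
which is a measure in $z$. Thus $\int u_j\psi\,dy$ is smooth in $z$. Choosing $\psi$ with prescribed moments, we see that the coefficients of the polynomial are smooth. Hence $u_j$ is smooth.

Take a point of $R$ at which the number of distinct values among $s_1,\dots,s_k$ is largest. Near this point distinct values stay distinct, so by maximality equal values stay equal. Let $p(\lambda)=\sum_a p_a\lambda^a$ be the product of the distinct factors $\lambda-s_i$. On that neighbourhood $p$ has continuous coefficients and simple roots, and
$$\sum_ap_au_{j+a}=\sum_is_i^j\,p(s_i)\,\mu_i=0.$$
Any vertical segment in the neighbourhood has the required properties. □

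We also need the following theorem of Kronecker (see [8], Chapter XV, §10; the proof is valid over any field).

**PROPOSITION 4.** *A sequence $(w_j)_{j\ge1}$ in a field is annihilated by a nonzero polynomial if and only if the Hankel matrix $(w_{i+j-1})_{i,j\ge1}$ has finite rank $d$. In that case the annihilating polynomials are the multiples of one monic polynomial of degree $d$, called the minimal polynomial, and the leading principal minor of order $d$ is nonzero.*

**COROLLARY 5.** *Let $w_0$ be continuous on an open interval $I$ and let $w_1,w_2,\dots$ be polynomials. Suppose that, for each $y\in I$, the sequence $(w_j(y))_{j\ge0}$ is annihilated by a polynomial $p_y$ of degree at most $k$ with $p_y(0)\ne0$. Then $w_0$ is a rational function.*

*Proof.* The Hankel minors of order $k+1$ of $(w_j)_{j\ge1}$ vanish on $I$. This sequence therefore has a minimal polynomial $E=\sum_{a=0}^dE_a\lambda^a$ over the field $\mathbb R(y)$.

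For all but finitely many $y\in I$, the values $E_a(y)$ are defined and the leading minor of order $d$ is nonzero. For such $y$, the polynomial $\sum_aE_a(y)\lambda^a$ is the minimal polynomial of $(w_j(y))_{j\ge1}$. It divides $p_y$, so $E_0(y)\ne0$.

The sequence $v_j=\sum_aE_a(y)w_{j+a}(y)$, $j\ge0$, vanishes for $j\ge1$ and is annihilated by $p_y$. Hence $p_y(0)v_0=0$, that is, $v_0=0$. So $w_0=-\sum_{a\ge1}E_aw_a/E_0$ outside a finite set, and by continuity on all of $I$. □

## 3. Length and Border Length of Quadratic Fractional Functions

Choose affine coordinates $(z,y)\in\mathbb R^{n-1}\times\mathbb R$ with $y=b^Tx+b_0$. Then function (1) takes the form
$$F(z,y)=h(y)\,\kappa(z)+a(y)^Tz+a_0(y),\tag{6}$$
where $h(y)=1/y$ and the quadratic form $\kappa$ represents $\frac12Q_b$.

In view of Section 4, we state the lemmas for any function (6) in which $h,a,a_0$ are real analytic on an open interval $J$ and $h>0$. We write $m=\max\{\nu_+(\kappa),\nu_-(\kappa)\}$, and $A$ is a nonempty bounded open convex set with $\overline A\subset\mathbb R^{n-1}\times J$. A substitution $z=z^*+Bz'+yw$, with $B$ linear, preserves the form (6) and the function $h$, and replaces $\kappa$ by $\kappa\circ B$.

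The lower bounds use the following condition, which $h(y)=1/y$ satisfies.

**(H)** $h$ is not the derivative of a rational function.

By analyticity, (H) passes to every subinterval of $J$. We begin with the upper bound, which does not need it.

**LEMMA 6.** *Let $F$ have the form (6). For all small $\varepsilon>0$ there are $m+2$ real analytic pseudolinear functions on $A$, one of them affine, whose sum is $F+O(\varepsilon)$ uniformly on $A$.*

*Proof.* Let $J_0\subset J$ be a compact interval whose interior contains the values of $y$ on $\overline A$. Let $\xi(z)$ be a linear form, and let $\omega(t,z,\varepsilon)$ be analytic, and affine in $z$. Consider the equation
$$t=y+\varepsilon\,\xi(z)+\varepsilon^2\omega(t,z,\varepsilon).\tag{7}$$
For small $\varepsilon$ and $(z,y)\in A$, the function $t-\varepsilon^2\omega$ has positive derivative in $t$ on $J_0$, and (7) has exactly one solution $T(z,y)\in J_0$. This solution is analytic.

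Fix $x\in A$ and put $c=T(x)$. The affine function $y+\varepsilon\xi(z)+\varepsilon^2\omega(c,z,\varepsilon)-c$ has the sign of $T-c$ throughout $A$, and its gradient is a positive multiple of $\nabla T(x)$. So $T(x')-T(x)$ has the sign of $\nabla T(x)^T(x'-x)$ for all $x'\in A$, which means that $T$ is pseudolinear. Substituting $T=y+\varepsilon\xi+O(\varepsilon^2)$ in the right-hand side of (7), we get
$$T=y+\varepsilon\xi+\varepsilon^2\omega(y,z,\varepsilon)+\varepsilon^3\xi\,\partial_t\omega(y,z,\varepsilon)+O(\varepsilon^4).\tag{8}$$

By pairing positive with negative squares, write $\kappa=\sum_{j=1}^m\xi_j\zeta_j$ with linear forms $\xi_j,\zeta_j$. Let $G$ be a primitive of $h$. For $1\le j\le m$, let $T_j$ solve (7) with $\xi=\xi_j$ and $\omega=G(t)\zeta_j(z)$. Let $T_0$ solve it with $\xi=0$ and
$$\omega=G(t)\sum_{j=1}^m\zeta_j(z)-\varepsilon\big(a(t)^Tz+a_0(t)\big).$$
Finally put $\Lambda=(m-1)y+\varepsilon\sum_j\xi_j$. By (8),
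$$T_1+\dots+T_m-T_0-\Lambda=\varepsilon^3F+O(\varepsilon^4),$$
and it remains to divide by $\varepsilon^3$. □

The lower bounds rest on two facts about functions of two variables.

**LEMMA 7.** *Let $n=2$.*

(i) *If $F$ has the form (6), $\kappa\ne0$ and (H) holds, then at no point does $F$ have a 2-term approximation or a bounded $k$-term approximation.*

(ii) *If $F$ is a quadratic polynomial with positive definite quadratic part, then the two directions of any 2-term approximation of $F$ are orthogonal with respect to that quadratic part.*

*Proof.* (i) Suppose that such an approximation exists. After a substitution $z=z'+\tau y$, none of its directions is vertical, so Lemma 3 applies. Write $\kappa(z)=\kappa_0z^2$. By (4), $u_2'=2\kappa_0h$, and $u_j$ is a polynomial for every $j\ge3$.

For each $y$, the annihilating polynomial has the form $\lambda^lp_y$ with $l\le2$ and $p_y(0)\ne0$. Hence $p_y$ annihilates $(u_{j+2}(y))_{j\ge0}$. By Corollary 5, $u_2$ is rational, which contradicts (H).

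(ii) Choose coordinates in which the quadratic part is $z^2+y^2$ and neither direction is vertical, and apply Lemma 3. By (4), all the $u_j$ are polynomials, and
$$u_0=2y+\text{const},\qquad u_1=\text{const},\qquad u_2=2y+\text{const},\qquad \deg u_3\le1.$$
Put $\Delta_j=u_ju_{j+2}-u_{j+1}^2$. The leading terms of $\Delta_0$ and $\Delta_1$ are $4y^2$ and $-4y^2$.

The recurrence $u_{j+2}=(s_1+s_2)u_{j+1}-s_1s_2u_j$ gives $\Delta_{j+1}=s_1s_2\Delta_j$. Hence $\Delta_1^j=\Delta_0^{j-1}\Delta_j$ for all $j\ge1$. Comparing the multiplicities of the roots as $j\to\infty$, we find that $\Delta_0$ divides $\Delta_1$. So $\Delta_1=-\Delta_0$, and by continuity $s_1s_2=-1$ on the whole segment. At $P$ this says that the two directions are orthogonal. □

To pass to any dimension, we hold all but two of the summands constant.

**LEMMA 8.** *Let $F$ have the form (6), let $m\ge1$ and assume (H). Then:*

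(i) *$F$ is not a uniform limit on $A$ of sums of $m+1$ quasilinear functions;*

(ii) *for no $k$ is $F$ a uniform limit on $A$ of sums of $k$ uniformly bounded quasilinear functions;*

(iii) *$r(F,A)=\infty$.*

*Proof.* (i) Suppose that $F^N=g_1^N+\dots+g_{m+1}^N$ tends uniformly to $F$. Changing the sign of $F$ if necessary, we have $m=\nu_+(\kappa)$. Restrict $z$ to a suitable translate of an $m$-dimensional subspace on which $\kappa$ is positive definite. We may thus assume that $n=m+1$ and that $\kappa$ is positive definite.

Choose $x_0\in A$ outside the countably many cuts of the $g_i^N$ at rational levels. By Lemma 1, $g_i^N$ is constant on $(x_0+V_i^N)\cap A$ for some subspace $V_i^N$ of dimension $n-1$. For each $i$ choose a unit vector $e_i^N$, and for each pair $i<j$ a two-dimensional subspace $\Pi_{ij}^N$, such that
$$e_i^N\in\bigcap_{l\ne i}V_l^N,\qquad e_i^N,e_j^N\in\Pi_{ij}^N\subseteq\bigcap_{l\ne i,j}V_l^N.\tag{9}$$
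This is possible because the two intersections have dimension at least one and at least two, respectively. Along a subsequence, $e_i^N\to e_i$, and orthonormal bases of the $\Pi^N_{ij}$ converge to a basis of a plane $\Pi_{ij}$.

Use these bases to identify the planes $x_0+\Pi_{ij}^N$ with $x_0+\Pi_{ij}$. On $x_0+\Pi^N_{ij}$ we have $F^N=g_i^N+g_j^N+\text{const}$. Moreover, $g_i^N$ is constant on the line $x_0+\mathbb Re_j^N$, and $g_j^N$ is constant on the line $x_0+\mathbb Re_i^N$. Since $F$ is uniformly continuous on $A$, its restriction to $x_0+\Pi_{ij}$ has a 2-term approximation at $x_0$ with directions $e_j,e_i$.

If $y$ were not constant on this plane, the restriction would have the form (6) with a nonzero quadratic form, against Lemma 7(i). So $y$ is constant on it, and $e_i,e_j$ lie in the $z$-space. The restriction is then a quadratic polynomial whose quadratic part is a positive multiple of $\kappa|_{\Pi_{ij}}$. By Lemma 7(ii), $e_i$ and $e_j$ are $\kappa$-orthogonal.

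We have found $m+1$ nonzero vectors in an $m$-dimensional space that are pairwise orthogonal for a positive definite form. This is impossible.

(ii) Restrict $F$ to a plane that meets $A$, on which $y$ is not constant, and whose direction in the $z$-space is a vector $v$ with $\kappa(v)\ne0$. Apply Lemma 1 in this plane, at a point outside the cuts of all the summands at rational levels. A subsequence then gives a bounded $k$-term approximation, against Lemma 7(i).

(iii) The summands of an exact decomposition are bounded on an open cube with closure in $A$. Apply (ii) on that cube to constant sequences. □

We can now answer the question raised in the Introduction.

**THEOREM 9.** *Let $f$ and $m$ be given by (1) and (2), and let $A$ be a nonempty bounded open convex set with $\overline A\subset X$.*

(i) *If $m=0$, then $f$ is the sum of a linear and a linear fractional function. Both $r(f,A)$ and $\underline r(f,A)$ equal $1$ if $f$ is quasilinear on $A$, and both equal $2$ otherwise.*

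(ii) *If $m\ge1$, then*
$$r(f,A)=\infty,\qquad\underline r(f,A)=m+2.$$
*The $m+2$ summands of the approximations can be taken real analytic and pseudolinear.*

*Proof.* (i) The form $x^TQx$ vanishes on $b^\perp$, so it is divisible by $b^Tx$. Thus $Q+bc^T+cb^T=0$ for some $c$, and $f+c^Tx$ is linear fractional. The rest follows because a limit of quasilinear functions is quasilinear.

(ii) Apply Lemmas 6 and 8 with $h(y)=1/y$. □

**REMARK 10.** The bordered matrix $M=\begin{bmatrix}Q&b\\ b^T&0\end{bmatrix}$ satisfies $\nu_\pm(M)=\nu_\pm(Q_b)+1$ (see [5]). So, whenever $f$ is not quasilinear on $A$, Theorem 9 gives
$$\underline r(f,A)=1+\max\{\nu_+(M),\nu_-(M)\}.$$

In particular, allowing more than two summands yields no further quadratic fractional functions with an exact decomposition.

**COROLLARY 11.** *For the function $f$ in (1), the following statements are equivalent:*

(i) *$f$ is a finite sum of quasilinear functions on some nonempty open convex subset of $X$;*

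(ii) *$v^TQv=0$ for all $v$ with $b^Tv=0$;*

(iii) *$f+c^Tx$ is pseudolinear on $X$ for some $c\in\mathbb R^n$.*

*Proof.* (i)⇒(ii) Apply Theorem 9(ii) to a small ball.

(ii)⇒(iii) This follows from Theorem 9(i), since linear fractional functions are pseudolinear.

(iii)⇒(i) Write $f=(f+c^Tx)-c^Tx$. □

Condition (ii) is the implication characterized in [4, Corollary 3], applied to the vector $b$.

**EXAMPLE 12.** Let $f=x_1^2/x_2$ on $x_2>0$. Here $m=1$, so this convex function is not a finite sum of quasilinear functions on any disc. Define $T_1$ and $T_0$, close to $x_2$, by
$$T_1=x_2+\varepsilon x_1+\varepsilon^2x_1\log T_1,\qquad T_0=x_2+\varepsilon^2x_1\log T_0.$$
Then
$$\frac{T_1-T_0-\varepsilon x_1}{\varepsilon^3}=x_1\,\frac{\log T_1-\log T_0}{\varepsilon}\longrightarrow\frac{x_1^2}{x_2}.$$
Three summands suffice in the limit, and two do not.

**EXAMPLE 13.** The function $(x_1^2+\dots+x_{n-1}^2)/x_n$ has border length $n+1$, the largest value possible for (1). For $n=5$ this is 6, whereas $(x_1^2+x_2^2-x_3^2-x_4^2)/x_5$ has border length 4, although the two numerators have the same rank.

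## 4. A Larger Class of Fractional Functions

We now replace the reciprocal of the denominator by a more general factor and allow a linear term:
$$g(x)=h(b^Tx+b_0)\left(\tfrac12x^TQx+q^Tx+q_0\right)+c^Tx.\tag{10}$$
Here $h$ is positive and real analytic on an open interval $J$, and $m$ is still given by (2).

**THEOREM 14.** *Let $A$ be a nonempty bounded open convex set such that $b^Tx+b_0\in J$ on $\overline A$. Then $\underline r(g,A)\le m+2$. If $m\ge1$ and (H) holds, then $\underline r(g,A)=m+2$ and $r(g,A)=\infty$.*

*Proof.* In the coordinates of Section 3, $g$ has the form (6) with $\kappa$ representing $\frac12Q_b$. Apply Lemmas 6 and 8. □

Condition (H) holds for $h(y)=y^{-\theta}$ when $\theta=1$ or $\theta$ is not an integer. It also holds for $h=1/p$ when the polynomial $p$ has a simple complex root, since $h$ then has a nonzero residue.

**EXAMPLE 15.** Let $\ell_1,\dots,\ell_4$ be affine functions, with $\ell_1,\ell_2$ linearly independent and positive on $\overline A$. Suppose that neither $\ell_3$ nor $\ell_4$ is a linear combination of $\ell_1,\ell_2$. The Charnes–Cooper map $x\mapsto(x,1)/\ell_2(x)$ [6] sends segments to segments, so it preserves both lengths. It turns $(\ell_3/\ell_1)(\ell_4/\ell_2)$ into a function (1) for which $Q_b$ is a product of two nonzero linear forms, so that $m=1$. This product of two linear ratios therefore has infinite length and border length 3.

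Condition (H) cannot be dropped from Theorem 14, as the case of constant $h$ shows.

**THEOREM 16.** *Let $\varphi(x)=\frac12x^TQx+q^Tx+q_0$ with $Q\ne0$, let $d=\max\{\nu_+(Q),\nu_-(Q)\}$, and let $A$ be a nonempty bounded open convex set. Then*
$$d\le\underline r(\varphi,A)\le d+1.$$
*The value is $d+1$ unless $\varphi$ or $-\varphi$ is a constant plus a sum of squares of affine functions.*

*Proof.* Write $\varphi=\sum_{j=1}^d\xi_j\zeta_j+\ell$, with $\xi_j,\zeta_j$ linear and $\ell$ affine. The upper bound follows from
$$\sum_{j=1}^d\frac{\xi_j}{\varepsilon(1-\varepsilon\zeta_j)}+\Big(\ell-\frac1\varepsilon\sum_{j=1}^d\xi_j\Big)=\ell+\sum_{j=1}^d\frac{\xi_j\zeta_j}{1-\varepsilon\zeta_j}\longrightarrow\varphi.$$

For the lower bounds, we may assume that $Q$ is positive definite on a subspace $W$ of dimension $d$. Suppose that $g_1^N+\dots+g_k^N$ tends uniformly to $\varphi$, with $k\le d$. Choose $x_0$ and the $V_i^N$ as in the proof of Lemma 8, and choose subspaces $K_N\subseteq\bigcap_iV_i^N$ of dimension $n-k$. Along a subsequence $K_N$ tends to a subspace $K$, and $\varphi$ is constant on $x_0+K$. Hence $K\cap W=\{0\}$, so that $k=d$ and $\mathbb R^n=K\oplus W$.

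Now make the choices (9) inside $W$. By Lemma 7(ii), the limit vectors $e_1,\dots,e_d$ are pairwise $Q$-orthogonal, so they form a basis of $W$.

Let $v\in K$ and take $v_N\in K_N$ tending to $v$. On the points $x_0+te_i^N+\tau v_N$ of $A$, all the summands except $g_i^N$ are constant. In the limit, the function
$$\varphi(x_0+te_i+\tau v)-\varphi(x_0)=t(\alpha+\beta t+\gamma\tau),\qquad\gamma=v^TQe_i,$$
is therefore quasilinear near $(t,\tau)=(0,0)$. If $\gamma\ne0$, its nonzero level sets are hyperbolas and contain no segment, which contradicts Lemma 1. Thus $v^TQe_i=0$ for all $i$.

It follows that $\varphi(x_0+w+v)=\varphi(x_0+w)$ for $w\in W$ and $v\in K$. Completing the squares on $W$, we see that $\varphi$ is a constant plus $d$ squares of affine functions. □

**EXAMPLE 17.** The form $x_1x_2+\dots+x_{2d-1}x_{2d}$ has rank $2d$ but border length $d+1$. The exception in Theorem 16 does occur: $x_1^2+\dots+x_d^2$ has length and border length $d$ whenever $A$ lies in the positive orthant.

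## 5. Pseudolinear Decompositions in Optimization

Consider the problem of minimizing or maximizing the function (1) over a polytope $S\subset X$. Fix a bounded open convex set $A\supset S$ with $\overline A\subset X$.

An objective that is a sum of $k$ nonconstant pseudolinear functions can be treated parametrically. Prescribing the values of $k-1$ summands adds linear equations to the constraints, and the last summand is then optimal at a vertex. Reductions of this kind are standard for sums of linear ratios (see [3, 7]). The results above determine when they are available for $f$.

*Case 1 – $m=0$.* The function $f$ is the sum of a linear and a linear fractional function. The reduction is exact and needs at most one parameter. It needs none when $f$ is pseudolinear, the situation studied in [4].

*Case 2 – $m\ge1$ and $k\le m+1$.* By Theorem 9 there is $\delta>0$ such that every sum of $k$ quasilinear functions is at uniform distance at least $\delta$ from $f$ on $A$. Models of $f$ on $A$ with this many summands cannot be made arbitrarily accurate.

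*Case 3 – $m\ge1$ and $k\ge m+2$.* Lemma 6 gives models with error $O(\varepsilon)$ that can be treated with $m+1$ parameters. Their optimal solutions over $S$ are $O(\varepsilon)$-optimal for $f$. However, no best model with $k$ summands exists, since the infimum of the uniform error on $A$ is zero and is not attained. Moreover, if $g_1^N+\dots+g_k^N$ tends to $f$ uniformly on $A$, with quasilinear summands, then Lemma 8(ii), applied to subsequences, shows that
$$\max_i\,\sup_A|g_i^N|\longrightarrow\infty.$$
The cancellation of large terms seen in Example 12 therefore occurs in every such scheme with a fixed number of summands.
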